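# The price of realizing anonymous degree sequences by edge additions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The owner of a social network may wish to publish it without letting anyone be recognized by their number of contacts. Liu and Terzi [8] formalized this wish as *k-degree anonymity*: every degree that occurs must occur at least $k$ times. If no true relationship may be suppressed, anonymity has to be reached by adding edges.

The method of Clarkson, Liu and Terzi [4] first uses a dynamic program, `DP`, to raise the degree sequence to a $k$-anonymous one at minimum total cost $D$. It then looks for a supergraph with these degrees. When none is found, a `Probing` scheme raises more degrees and tries again. The extra cost is reported to be negligible in most experiments, but the only guarantee is that the process stops at the complete graph. There are two reasons for concern:

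- Every new edge has a second endpoint. Moving that endpoint out of its anonymous group may force the whole group to move, and the effect may compound.
- Edge additions cannot be undone, so it is not clear that such a chain reaction ever stops cheaply.

We therefore ask: *How many edges can be needed for each unit of cost that `DP` reports?*

For graphs with $n$ nodes and $2\le k\le n$, we prove the following.

1. The largest ratio between the minimum number of added edges and $D$ is $2^{\Theta(\sqrt{\log n\log k})}$ for large $n$. For fixed $k$, this exceeds every power of $\log n$ and is smaller than every power of $n$.
2. For a given $D\ge1$, the ratio is at most
$$2^{O\left(\frac{\log n\,\log k}{\log D+\sqrt{\log n\log k}}\right)}.$$
This is tight up to the constant in the exponent when $D,k\le n^c$, for an absolute constant $c>0$. A randomized polynomial-time algorithm attains the bound. It is thus an $n^{o(1)}$-approximation algorithm whenever $k=n^{o(1)}$.
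3. For fixed $k$, every graph can be anonymized by adding $(k-1+o(1))n$ edges, and the star needs that many.

The same results hold when only deletions are allowed.

## 2 Related work

Hartung *et al.* [7] showed that anonymization by edge additions is NP-hard even for constant $k$. They also showed that the two-step method succeeds when its cost is large compared with a polynomial in the maximum degree $\Delta$.

Hartung, Hoffmann and Nichterlein [6] use $D/2$, and refinements of it, as lower bounds in experiments. They prove that degree demands of total size at least $20\Delta^4+4\Delta^2$ can be realized. This is vacuous once $\Delta\ge\sqrt n$, whereas our bounds assume nothing about $\Delta$. Their heuristic also disposes of spare edge endpoints in large degree classes. That idea reappears in Stage 3 of our algorithm and in Lemma 4.

Bazgan and Nichterlein [3] (see also [1]) proved that the deletion problem has no polynomial-time $n^{1-\varepsilon}$-approximation unless P = NP, when $k$ is part of the input. By complementation the same holds for additions. We know of no earlier nontrivial approximation guarantee for either problem on general graphs, even for $k=2$.

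Other operations have also been studied. Bazgan, Cazals and Chlebíková [2] give a 2-approximation for edge rotations under restrictions on $k$ and the number of edges. Gishboliner [5] bounds the number of edits needed to reach a nearby realizable degree sequence. Both works combine additions with deletions.

## 3 Problem definition

Let $G(V,E)$ be a simple graph with $n$ nodes, and let $2\le k\le n$. We write $d(v)$ for the *current* degree of $v$ and $N(v)$ for its set of neighbors. Logarithms are to base 2, and $L=\sqrt{\log n\log k}$.

**Definition 1** *$\mathrm{Opt}(G)$ is the least number of edges whose addition makes $G$ $k$-degree anonymous. $\mathrm{Da}(G)$ is the least total increase that makes its degree sequence $k$-anonymous.*

The `DP` algorithm computes $\mathrm{Da}(G)$, and clearly $\mathrm{Opt}(G)\ge \mathrm{Da}(G)/2$.

**Problem 1** *Given $n$, $k$ and $D\geq 1$, how large can $\mathrm{Opt}(G)$ be if $\mathrm{Da}(G)=D$?*

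The answer is expressed through
$$\Phi=\frac{\log n\,\log k}{\log D+L}.$$
Since $1\le D\le n^2$, we have $\frac13\log k\le\Phi\le L$.

### 3.1 Passing to edge deletions

Complementation exchanges additions with deletions and preserves anonymity. *From now on we delete edges and decrease degrees*, and Opt and Da refer to this form of the problem.

**Definition 2** *A* labeling *of $U\subseteq V$ assigns to each $v\in U$ an integer $t(v)$ with $0\le t(v)\le d(v)$, so that every label in use is used at least $k$ times. The* excess *of $v$ is $e(v)=d(v)-t(v)$. The* cost *of the labeling is its total excess.*

Thus $\mathrm{Da}(G)$ is the least cost of a labeling of $V$, and our goal is a labeling of cost zero.

A node $v$ with positive excess *pushes* to a neighbor $u$ by deleting the edge $uv$ and lowering the label of $u$, if it has one, by one. This reduces $e(v)$ by one and leaves $e(u)$ unchanged. It may, however, leave some label with fewer than $k$ nodes. To *isolate* a node is to delete all its edges.

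## 4 Overview of the Approach

The algorithm has a parameter $g$ and two steps.

1. We make all excesses small and settle the nodes of low degree (Section 5).
2. We push away the remaining excess (Section 6). If the neighbors of a node have few distinct labels, it can move $k$ of them together at no further cost. If they have many labels not far above its own, a sparse random set of labels can absorb its excess. Otherwise it pushes to nodes whose labels are at least $g$ times its own.

Only the last kind of push compounds, and it does so for at most $\log n/\log g$ generations. The other preparations cost $g^{O(1)}$. Balancing the two effects gives the bound, and Section 7 shows that the balance is unavoidable.

In Sections 5 and 6 we let $D=\mathrm{Da}(G)$, and $g$ is an integer with $g\ge 2^{CL}$ for a sufficiently large absolute constant $C$. Put
$$r=\lfloor\log n/\log g\rfloor,\qquad A=(2k)^{2r},\qquad P=g^{30}.$$
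Then $g\ge k^{100}$, $g\ge16k(1+\ln n)$ and $g\ge A$. The exponent in $g^{O(1)}$ is always an absolute constant.

## 5 Preparing the Graph

### 5.1 Basics on Labelings

A labeling of $U$ is *sorted* if it arises as follows. List $U$ by degree, cut the list into consecutive *blocks* of between $k$ and $2k-1$ nodes, and label each block by its smallest degree.

In a sorted labeling, each integer lies in $(t(v),d(v)]$ for fewer than $2k$ nodes $v$. Moreover, blocks with positive excess have distinct labels.

**Lemma 1** *Any labeling can be replaced by a sorted one without increasing its cost or decreasing its smallest label. If $d\le\varphi(t)$ holds on $U$ for a nondecreasing function $\varphi$, it continues to hold.*

**Proof.** The $i$-th smallest degree lies between the $i$-th smallest label $s$ and $\varphi(s)$. So we may reassign the labels in order of degree. Then cut each label class into blocks, and raise each block's label to its smallest degree. □

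**Lemma 2** *Let $t$ be a sorted labeling of $U$ with cost $K$. Let $Z\subseteq V\setminus U$, and suppose every $v\in U$ has at most $t(v)/2$ neighbors in $Z$. We can delete at most $K$ edges, none meeting $Z$, so that each $v\in U$ ends with degree in $[t(v)-4k,t(v)]$ and each other node loses at most $4k$ edges. Afterwards $U$ has a sorted labeling with cost at most $2kK$, excesses at most $4k$, and labels at least $\min t-4k$.*

**Proof.** We want each $v\in U$ to choose $e(v)$ neighbors outside $Z$, with no node chosen more than $4k$ times. By the max-flow min-cut theorem, it suffices that for every $X\subseteq V\setminus Z$,
$$\sum_{v\in U}\max\{0,\ e(v)-|N(v)\setminus(X\cup Z)|\}\le4k|X|.$$
The term for $v$ is at most $e(v)$ and at most $\max\{0,|X|-t(v)/2\}$. Hence it is at most the number of integers in $(t(v),d(v)]\cap[1,2|X|]$. Summing over $v$ gives the inequality.

Delete all chosen edges. The amounts by which degrees fall below their labels are at most $4k$ each and at most $K$ in total. Relabel each block by its new smallest degree and apply Lemma 1. □

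### 5.2 Nodes of low degree

**Lemma 3** *We can delete $O(kD)+g^{O(1)}$ edges and partition $V$ into $Z$, $F$ and $U$ so that:*

1. *Either $Z=F=\emptyset$, or for some $\tau$ all nodes of $Z\cup F$ have degree at most $\tau$, and each of $0,\dots,\tau$ is the degree of $k$ nodes of $Z$.*
2. *$U$ has a sorted labeling $t$ with cost $O(k^2D)+g^{O(1)}$, labels at least $P$, and excesses at most $4k$.*
3. *Every $v\in U$ has at most $t(v)/2$ neighbors in $Z$.*

Property 1 keeps $Z\cup F$ anonymous under any later deletions that avoid $Z$.

**Proof.** Apply Lemma 2, with $Z=\emptyset$, to an optimal sorted labeling of $V$. Let $d_0$ denote the resulting degrees. "Blocks" below are those of the resulting labeling. If all its labels are at least $P$, take $U=V$. Otherwise the lowest block has all degrees below $2P$.

We will delete $g^{O(1)}$ more edges to obtain Property 1 and a sorted labeling $t_1$ of $U$ such that:

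> (∗) The cost is at most $2kD+g^{O(1)}$, all labels are at least $P+4k$, and each $v\in U$ has at most $t_1(v)/4$ neighbors in $Z$.

A second application of Lemma 2 then finishes the proof, because the final labels satisfy $t\ge t_1-8k\ge t_1/2$. Note that if each block is labeled by its smallest current degree, then one deletion raises the cost by at most $4k$. Put $Q=P^4$.

*Case 1: some $\tau\in[2P,4Q]$ is the degree of at least $Q^5$ nodes.* Let $U$ be the union of the blocks that contain a node of degree above $\tau$. At least $Q^5-2k$ nodes of degree $\tau$ lie outside $U$.

Say that two of these nodes conflict if they are adjacent or have a common neighbor of degree at most $Q^2$. Each conflicts with at most $4Q^3$ others. So we can greedily choose a conflict-free set $Z$ of $k(\tau+1)\le5kQ$ of them. Since $Z$ is independent, we can delete edges at $Z$ so that each of $0,\dots,\tau$ is the degree of $k$ of its nodes. Let $F=V\setminus(U\cup Z)$.

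Each $v\in U$ has $d_0(v)\ge 3P/2$. It had at most one neighbor in $Z$ if $d_0(v)\le Q^2$, and at most $5kQ$ otherwise. In both cases this is at most $d_0(v)/10$.

Label each block of $U$ by its smallest current degree. The label of $v$ is at least $0.9(d_0(v)-4k)$, and hence at least both $P+4k$ and $d(v)/2$. Lemma 1 with $\varphi(s)=2s$ gives (∗), since $v$ has at most $d(v)/9$ neighbors in $Z$.

*Case 2: there is no such $\tau$.* Then fewer than $4Q^6$ nodes have $d_0\in[2P,4Q]$. While some node with $d_0\ge2P$ has current degree in $[1,Q]$, isolate it.

Suppose $M$ nodes are isolated in this way. At most $MQ$ edges are deleted, so the $d_0$-values of these nodes sum to at most $2MQ$. At least half of them therefore have $d_0\le4Q$, which gives $M\le8Q^6$.

Let $U$ be the set of nodes whose degree still exceeds $Q$. All other nodes now have degree below $2P$. Call a node of $U$ a *straggler* if its block is not contained in $U$. Such a block contains a node with $d_0\le Q+M$, so stragglers have degree at most $Q+M+4k$. Such a block also either contains a node that lost an edge, or is the unique block with $d_0$-values on both sides of $Q$. So there are $g^{O(1)}$ stragglers. If there are fewer than $k$, isolate them and remove them from $U$.

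Next let $\tau$ be the largest degree outside $U$. While $\tau>0$ and fewer than $4kP^2$ nodes outside $U$ have degree $\tau$, isolate those nodes and update $\tau$. This isolates at most $8kP^3$ nodes.

At the end, there is an independent set $Z$ of $k(\tau+1)$ nodes of degree $\tau$ outside $U$. For $\tau>0$ choose it greedily, using $\tau+1\le2P$. For $\tau=0$ take it from the lowest block. Lower the degrees in $Z$ and define $F$ as in Case 1.

Every degree in $U$ is still at least $Q-k-8kP^3-2kP\ge Q/2$, and $Q/2\ge4|Z|$. Label each whole block in $U$ by its smallest degree. If stragglers remain, label all of them by their smallest degree, at cost $g^{O(1)}$. Lemma 1 gives (∗). □

## 6 Graph Construction

We start from the outcome of Lemma 3 and never again delete an edge at $Z$.

### 6.1 Levels, absorbers and guards

Lower by $k$ the label of every block with positive excess. Call the resulting label of a node its *level*. Levels stay fixed from now on, although labels will change. The following facts are immediate.

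- All levels are at least $P/2$, and every excess is zero or lies in $[k,5k]$.
- The total excess $K$ is $O(k^4D)+g^{O(1)}$.
- The nodes of level at most $x$ have total excess at most $10k^2x$, since at most $x$ of their blocks have any.
- A node of level $x$ has degree at most $2x$, and at least $x/2$ neighbors outside $Z$.

Put $T=\max\{P,AK\}$ and $\mu(x)=\min\{x,T\}$. Then $\mu(x)\ge g^{29}$ for every level $x$.

Divide the nonnegative integers into consecutive *short windows* of length $g^3$, and also into *long windows* of length $g^{14}$. A level is *bad* if it is one of the $k+1$ largest levels in its short window, or if it is less than $g^{11}$ above the smallest level in its long window. Other levels are *good*. For $x\ge P/2$, the number of bad levels below $gx$ is at most
$$\frac{2gx}{g^3}(k+1)+\frac{2gx}{g^{14}}\,g^{11}\le \frac xg. \tag{1}$$

Independently in each short window, pick at most one good level, picking $s$ with probability $g^{-5}\min\{1,T/s\}$. These probabilities sum to at most $g^{-2}$ in each window. The nodes at picked levels are *absorbers*.

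For each picked $s$, take one block from each of the two largest levels in its short window. Relabel these two blocks $s$ and $s-1$. Their nodes are *guards*. A guard is not an absorber, and its excess rises by between $k$ and $g^3$.

With probability at least $1/2$, all of the following hold.

- (a) The total excess added to guards is at most $T/g$.
- (b) For each node of level $x$, at most $x/g$ of the levels of its neighbors contain absorbers or guards.
- (c) For each node of level $x$ whose neighbors have at least $x/g$ distinct good levels in $[x/g,gx)$, at least $g^{-7}\mu(x)/2$ of these levels are picked.

For (a), the expectation is at most $4kg^{-2}T(1+\ln n)\le T/(4g)$, so Markov's inequality bounds the failure probability by $1/4$. For (b), the neighbors' levels meet at most $2x$ short windows, and each window contributes at most three levels, with probability at most $g^{-2}$. For (c), the count is a sum of independent indicators, one per window, with mean at least $g^{-7}\mu(x)\ge g^{22}$. Chernoff bounds and a union bound over the nodes show that (b) or (c) fails with probability at most $1/4$. We repeat the sampling until (a)–(c) hold.

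Now give each $v\in U$, of level $x$, the first type that applies:

- *free*, if it has at least $x/6$ neighbors in $F$;
- *rising*, if it has at least $x/6$ neighbors of level at least $gx$ that are neither absorbers nor guards;
- *spread*, if it satisfies the hypothesis of (c);
- *crowded*, otherwise.

A crowded node has at least $x/6$ neighbors in $U$ that are absorbers, are guards, or have level below $gx$. *These neighbors have at most $4x/g$ distinct levels.* Indeed, there are at most $x/g$ of each of four kinds: levels below $x/g$, the bad levels counted in (1), good levels in $[x/g,gx)$, and the levels counted in (b).

### 6.2 Removing the excess

Put $w=1000k^3$. Every deletion from now on is a push.

**Stage 1: rising nodes.** Process these in order of increasing level. A node $v$ of level $x$ pushes all its excess. Each push goes to a neighbor of level at least $gx$, neither an absorber nor a guard, whose block has so far received fewer than $w$ pushes. After each push, lower the labels in that block so that all of them have dropped by exactly $k+1$.

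We thus keep a labeling, and each push creates at most $(2k-1)(k+1)\le3k^2$ new units of excess. No later stage creates any excess.

Let $Y(x)$ be the total excess ever given to nodes of level at most $x$, including their initial excess. For $x<P/2$ it is zero. For larger $x$, at most $2x/g^3$ short windows meet $[0,x]$, so guards contribute at most $8kx$. At all times, therefore,
$$Y(x)\le10k^2x+8kx+3k^2\,Y(x/g).$$
By induction, $Y(x)\le20k^2x$.

Each generation of new excess is at least $g$ times higher in level than the previous one. So at most $r$ new generations arise, and the total excess ever present is at most
$$(K+T/g)(3k^2+1)^r\le A(K+T/g)\le2T. \tag{2}$$
Combining the two bounds gives
$$Y(x)\le20k^2\mu(x). \tag{3}$$

No label is more than $g^3$ below its level, and no excess is larger than $2g^3$. When $v$ needs a neighbor, the blocks that have received $w$ pushes contain at most $2kY(x)/w\le x/25$ nodes. Also, $v$ has lost at most $w+2g^3$ edges. So a suitable neighbor always exists.

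A rising node receives nothing after its turn, so it ends with excess zero. Every other excess is zero or at least $k$.

**Stage 2: spread nodes.** Let $s$ be a picked level. The smallest level in its long window is bad, and so it is not picked. Fix a block at that level and write its current label as $s-a_s$. Then
$$g^{11}\le a_s\le2g^{14}.$$
Each of $s$, $s-1$ and $s-a_s$ is the label of a block of non-absorbers. This stage changes only the labels of absorbers, and an absorber of level $s$ ends with one of these three labels. So the stage ends with a labeling.

Call a spread node *active* while its excess is positive. An *outlet* of a spread node of level $x$ is a current neighbor that is an absorber with level in $[x/g,gx)$.

While some unused absorber $u$, of level $s$, is an outlet of at least $a_s$ active nodes, let exactly $a_s$ of them push to $u$, and mark $u$ as *used*.

Consider a node $v$ of level $x$ that is still active when this loop stops. Each used absorber of level below $gx$ consumed at least $g^{11}$ units of excess from levels below $g^2x$. By (3), the number of such absorbers is at most
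$$Y(g^2x)/g^{11}\le g^{-8}\mu(x).$$
Apart from edges to used absorbers, $v$ has lost at most $w+2g^{14}$ edges. By (c), its number of unused outlets is at least
$$\tfrac12g^{-7}\mu(x)-g^{-8}\mu(x)-3g^{14}\ge g^{21}.$$

On the other hand, each unused absorber is an outlet of fewer than $2g^{14}$ active nodes. Since $3g^3\cdot2g^{14}\le g^{21}$, Hall's theorem assigns to each active $v$ a set of $e(v)+1\le3g^3$ unused outlets, with all these sets disjoint.

The node $v$ is itself assigned to at most one node $v'$. Remove $v'$ from the set of $v$ if it is there, and otherwise remove an arbitrary member. Now no edge is claimed from both ends. Each active node pushes to the remaining members of its set, and its excess becomes zero.

**Stage 3: crowded nodes.** At the start of this stage, the nodes of any one level have at most $w+2$ distinct labels. A picked level has at most three. Any other level has at most $w+1$ from Stage 1 and one from a block of guards.

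Process the crowded nodes in order of increasing level. The excess of such a node $v$ is zero or at least $k$, so it is a sum of parts $y\in[k,2k)$. For each part, find $3k$ neighbors with a common label, each of which has received fewer than $w$ pushes in this stage. Push to $y$ of them. The old label keeps more than $k$ nodes and the new label has at least $k$, so we still have a labeling.

To see that these neighbors exist, let $x$ be the level of $v$. At most $Y(x)/w\le x/100$ nodes have received $w$ pushes in this stage, and $v$ has lost at most $2w+2g^{14}+2g^3\le x/100$ edges. So at least $x/10$ of the neighbors identified at the end of Section 6.1 are available. They have at most $(4x/g)(w+2)w\le8w^2x/g$ distinct labels. Hence some label is shared by at least $g/(80w^2)\ge3k$ of them.

**Stage 4: free nodes.** A free node of level $x$ still has at least $x/6\ge2g^3$ neighbors in $F$. It pushes its excess to them.

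All excesses are now zero, so $U$ is anonymous. The set $Z\cup F$ is anonymous by Lemma 3. By (2), the four stages delete at most $2T$ edges. Since $A\le g$, the total number of deletions is at most
$$O(k^4AD)+g^{c_1}$$
for an absolute constant $c_1$.

**Choice of $g$.** Take $g=\lceil\max\{2^{CL},D^{1/c_1}\}\rceil$. Then $\log g=\Theta(\log D+L)$, so $k^4A=2^{O(\Phi)}$. If $D\ge2^{c_1CL}$, then $g^{c_1}=O(D)$. Otherwise $\Phi=\Theta(L)$ and $g^{c_1}=2^{O(\Phi)}$.

**Running time.** The algorithm uses `DP`, maximum flows, a bipartite matching and greedy loops. It needs at most two rounds of sampling in expectation.

This establishes our main result.

**Theorem 1** *Let $2\le k\le n$, and let $G$ have $n$ nodes and $\mathrm{Da}(G)=D\ge1$. Then $\mathrm{Opt}(G)\le D\cdot2^{O(\Phi)}$, and a solution of this size can be found in expected polynomial time. In particular, anonymization by additions only, or by deletions only, has a randomized $2^{O(\sqrt{\log n\log k})}$-approximation algorithm.*

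## 7 Worst-case Graphs

### 7.1 A chain reaction

Fix integers $D,q\ge1$, and put $B=D(2k-2)^q$, $\gamma=2B$ and $b=2\gamma$. For $1\le j<b^{q+1}$, take a set $C_j$ of $2k-1$ nodes and call one of them its *port*. For $0\le i\le q$, *layer* $i$ consists of the sets $C_j$ with $b^i\le j<b^{i+1}$. Each node of $C_j$ is to have degree $j\gamma$, except for one non-port node $z\in C_1$, which is to have degree $\gamma+D$.

We process the layers in order. In layer $i<q$, each node reaches its prescribed degree by joining arbitrary ports of layer $i+1$. In layer $q$, it does so by joining new leaves, which form layer $q+1$.

This is possible for two reasons. The port of $C_j$ has fewer than $(2k-1)j\le j\gamma$ neighbors in the previous layer. Also, for $i<q$, layer $i+1$ has $b^{i+1}(b-1)\ge\gamma b^{i+1}$ ports. After adding $k$ isolated nodes, the graph has at most $b^{2q+4}$ nodes, and we may pad it with further isolated nodes.

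**Proposition 1** *This graph has $\mathrm{Da}=D$ and $\mathrm{Opt}\ge B$.*

**Proof.** If every degree is lowered by less than $B$, then the values on $C_j$ lie in $(j\gamma-B,j\gamma+B]$, and no other node has a value there. Since $|C_j|=2k-1$, anonymity forces all values on $C_j$ to be equal. In particular, $z$ must be lowered by at least $D$. Lowering only $z$ by $D$ gives an anonymous sequence, so $\mathrm{Da}=D$.

Suppose that fewer than $B$ deletions anonymize the graph, and let $f_i$ of them lie between layers $i$ and $i+1$. Then $f_0\ge D$.

For $1\le i\le q$, all nodes of a set $C_j$ in layer $i$ lose the same number $y_j$ of edges. Only the port has edges to layer $i-1$. Summing over the sets of layer $i$, we get
$$f_{i-1}\le\sum_j y_j\qquad\text{and}\qquad f_i\ge(2k-2)\sum_j y_j.$$
Hence $f_q\ge D(2k-2)^q=B$, a contradiction. □

Let $D,k\le n^c$ with $c=10^{-5}$. Take $q=\lfloor\rho/100\rfloor$, where $\rho=\log n/(\log D+L)\ge100$. Since $q\log k\le L/100$, we have
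$$\log b\le\log D+4q\log k\le\log D+L.$$
Therefore $(2q+4)\log b\le\log n$, and the graph fits on $n$ nodes. Finally, $B/D\ge k^{\rho/200}=2^{\Phi/200}$. We obtain the following.

**Theorem 2** *For $2\le k\le n^c$ and $1\le D\le n^c$, where $c=10^{-5}$, some graph with $n$ nodes has $\mathrm{Da}=D$ and $\mathrm{Opt}\ge D\cdot2^{\Phi/200}$.*

**Corollary 1** *For all sufficiently large $n$ and all $2\le k\le n$, the maximum of $\mathrm{Opt}/\mathrm{Da}$ over non-anonymous graphs with $n$ nodes is $2^{\Theta(\sqrt{\log n\log k})}$.*

**Proof.** Theorem 1 gives the upper bound. For $k\le n^c$, Theorem 2 with $D=1$ gives the lower bound.

For larger $k$, take a star with two or three leaves, together with a perfect matching on the remaining nodes. Here $1\le\mathrm{Da}\le2$. Any deletion isolates a node, so at least $k$ nodes must end up isolated and $\mathrm{Opt}\ge k/2$. The ratio is at least $k/4=2^{\Omega(L)}$. □

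The same function measures the damage that a single new relationship can do. We state this in terms of additions.

**Corollary 2** *Let $2\le k\le n^c$. After one edge is added to a $k$-degree anonymous graph with $n$ nodes, the number of further additions needed to restore anonymity is $2^{\Theta(\sqrt{\log n\log k})}$ in the worst case.*

**Proof.** Pass to the complement. After one deletion, at most two blocks have excess, so $\mathrm{Da}\le4k$ and Theorem 1 applies.

For the lower bound, use the construction with $D=1$, but give $z$ degree $\gamma$. This graph is anonymous. Deleting an edge between layers 0 and 1 forces $f_0\ge1$. The proof of Proposition 1 then shows that at least $B-1$ more deletions are needed. □

### 7.2 The most expensive graphs

To anonymize the star $K_{1,n-1}$ by additions, $k-1$ leaves must become adjacent to every other node. This takes $(k-1)(n-2)-\binom{k-1}2$ edges. We show that for fixed $k$ no graph is asymptotically worse. The main step removes nearly all excess at one deletion per unit.

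**Lemma 4** *Fix $k$, $h$ and $0<\varepsilon<1$, and let $n$ be sufficiently large. Suppose $V$ has a labeling with cost $K\le kn$ and excesses at most $h$. Let $K'$ be the total excess of the nodes of degree below $\varepsilon n$. Then at most $K$ deletions yield a graph with $\mathrm{Da}\le K'+\varepsilon n$.*

**Proof.** Put $\eta=\varepsilon/10$. Choose constants $m,H,\lambda,W,W'$ in this order, each sufficiently large in terms of $k$, $\eta$ and the earlier ones.

A *class* is the set of nodes with a given initial label $s$. It is *large* if it has at least $H$ nodes. It is *suitable* if it is not large, some initial label lies in $[s-\lambda,s)$, and some initial label has the form $s-a_s$ with $W\le a_s\le W'$.

Counting in windows of lengths $\lambda$ and $W'$ shows that at most $n/\lambda+1+W(n/W'+1)$ labels violate one of the last two conditions. So the classes that are neither large nor suitable contain at most $\eta n$ nodes. Reserve $k(m+1)$ nodes in each large class, which is at most $\eta n$ nodes in all.

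While an unused suitable class with label $s$ contains a node with at least $a_s$ neighbors of positive excess, let $a_s$ of them push to that node, and mark the class as used. At most $kn/W$ classes are used, and they contain at most $\eta n$ nodes.

Afterwards, each node in an unused suitable class has fewer than $W'$ neighbors of positive excess. So at most $W'/\eta$ nodes of positive excess have $\eta n$ or more neighbors in such classes. These nodes keep their excess.

Every other node of initial degree at least $\varepsilon n$ now pushes its excess to unreserved nodes of large classes that have received fewer than $m$ pushes. A label that is already zero stays zero. Such a neighbor always exists. Indeed, the pushing node began with at least $10\eta n$ neighbors and has lost at most $W'+m+h$. At most $\eta n$ of its neighbors are of each of five kinds:

- in a class that is neither large nor suitable;
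- in a used class;
- in an unused suitable class;
- reserved;
- already the recipient of $m$ pushes in this phase.

It remains to restore a labeling. In a large class with label $s$, give the label $\max\{0,s-j\}$ to $k$ reserved nodes, for each $j=0,\dots,m$. This costs at most $mk(m+1)n/H\le\eta n$.

Now only the labels of used classes can be too rare, and each used class has lost just one node. Go through these labels in decreasing order. If one is carried by only $k-1$ nodes, move those nodes to the next smaller initial label, which is then carried by at least $2k-2\ge k$ nodes. This costs at most $k\lambda\cdot kn/W\le\eta n$.

The final cost is at most $K'+hW'/\eta+2\eta n\le K'+\varepsilon n$. □

**Theorem 3** *For fixed $k\ge2$, the maximum of $\mathrm{Opt}(G)$ over graphs with $n$ nodes is $(k-1+o(1))n$.*

**Proof.** The star gives the lower bound. For the upper bound, fix $0<\varepsilon<1$ and a constant $h>4k$ that is large in terms of $k$ and $\varepsilon$.

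The *width* of a block is the difference between its largest and smallest degrees. Take a sorted labeling in which all blocks have size $k$, except possibly one. The exceptional block has $\lfloor n/(2k)\rfloor$ disjoint possible positions, so we can place it where its width is at most $4k$.

Call a block *wide* if its width is at least $h$. There are at most $n/h$ wide blocks. Let $\sigma$ be their total width, and apply Lemma 2 to their union, with $Z=\emptyset$. This deletes at most $(k-1)\sigma$ edges. It leaves these nodes with a labeling of cost at most $4k^2n/h$ and excesses at most $4k$.

Each other node loses at most $4k$ edges. Sort these other nodes again, and cut them into blocks with the same sizes, in the same order, as before. Each entry of their sorted degree list has dropped by at most $4k$, so every new block has width at most $h+4k$.

The non-wide blocks originally formed at most $n/h+1$ consecutive runs. The degree ranges of these runs had total length at most $n-\sigma$, and each range has grown by at most $4k$. So $V$ now has a labeling with excesses at most $h+4k$ and cost
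$$K\le(k-1)(n-\sigma)+O(k^2n/h+k^2)\le(k-1)(n-\sigma)+\varepsilon n.$$
Since the labeling is sorted outside the wide blocks, the nodes of degree below $\varepsilon n$ carry at most $(2k+1)\varepsilon n$ of this cost.

By Lemma 4, a total of at most $(k-1+\varepsilon)n$ deletions gives a graph with $\mathrm{Da}\le(2k+2)\varepsilon n$. Theorem 1 gives $\mathrm{Opt}\le k^{O(1)}\mathrm{Da}$ if $\mathrm{Da}\ge\sqrt n$, and $\mathrm{Opt}\le n^{1/2+o(1)}$ otherwise. So $k^{O(1)}\varepsilon n+o(n)$ further deletions suffice. Since $\varepsilon$ is arbitrary, the theorem follows. □

## 8 Conclusions

We determined, up to the constant in the exponent, how far the cost reported by `DP` can fall short of the cost of an anonymous supergraph. The lower bound applies to `Probing` and to every other repair scheme that only adds edges. Its examples have nodes of nearly full degree, so it does not conflict with the experiments on sparse networks in [4]. The upper bound comes from a different algorithm, whose constants are too large for practical use, and it gives no guarantee for `Probing` itself.

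Two questions remain. The first is whether the star is exactly the most expensive graph for fixed $k$ and large $n$. The second is whether a constant-factor approximation exists for fixed $k$. By Corollary 1, its analysis would need a stronger lower bound than the one `DP` provides.
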